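\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\UCL}{\mathsf{UCL}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\pp}{\operatorname{pp}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\NAND}{\operatorname{NAND}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}

\title{An exponential strong converse for unreliable formulas\\ over libraries with a majority gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formulas whose gates are correct independently with probability $\nu$ are studied, over any finite library that is closed under negation and contains a majority gate. Below a threshold $\nu_c$, such formulas cannot compute all functions with bounded error. The best success rate that remains attainable is determined up to constants in the exponent. For every fixed $\nu\in(\frac12,\nu_c)$ and every nonconstant Boolean function $f$, it is $\frac12+2^{-\Theta(\pp(f))}$, where $\pp(f)$ is the PP query complexity of $f$. For parity, the advantage over $\frac12$ is exponentially small exactly when $\nu<\nu_c$. At $\nu_c$ it is polynomially small, provided that the library has a majority gate of maximal arity. The upper bound is also proved for two-input gates, at every rate below their known threshold. As an application, a deterministic approximation scheme is obtained, below the threshold, for formulas with uniformly random inputs.
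\end{abstract}

\section{Introduction}

Von Neumann~\cite{vN} showed that gates which misfire rarely enough can be assembled into reliable circuits. The logic $\UCL$ of~\cite{SRSM} describes such circuits when every gate has fan-out one, that is, when they are formulas. It has two parameters: the reliability rate $\nu$ of the gates, and the success rate $\mu$ of the circuit, which may be any number above $\frac12$. Rasga, Sernadas, Mateus and Sernadas~\cite{RSMS} maximize $\mu$ when the formula is given and $\nu$ can be chosen. A designer faces the opposite situation: the gates are given and the formula can be chosen. How large can the success rate be made?

It is known, for several libraries, when the success rate can be kept away from $\frac12$ for all functions at once. The threshold is $\nu=\frac56$ for three-input gates (Hajek and Weller~\cite{HW}). It is known for every odd arity (Evans and Schulman~\cite{ES03}), and it is $(1+\sqrt7)/4$ for two-input gates (Evans and Pippenger~\cite{EP}, Unger~\cite{Un}). Following Pippenger~\cite{Pi}, the impossibility proofs track one variable that lies deep in the formula. For a function of $n$ variables, the resulting bound on the advantage decays at best like a power of $n$; see~\cite{Sun} for a recent account of such bounds. This leaves open whether polynomially many runs and one reliable vote could make up for gates that miss the threshold. The information percolation method~\cite{ES99,PW} also handles circuits with fan-out, and exponential bounds can be drawn from it. But for gates of arity $k$ it needs $k(2\nu-1)^2<1$, and so it stops short of the thresholds above.

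In this paper we answer the designer's question at every rate below the threshold. Libraries are finite and closed under negation. Unless stated otherwise, they contain a majority gate. This includes the library of all $k$-input gates for every $k\ge3$, odd or even. We treat four problems.

The signal gain problem asks how much a deep formula can magnify a small change at its inputs. The gain per level crosses $1$ at a single rate $\nu_c$, and we show that bounded-error computation is possible above that rate. This allows us to work at the threshold without knowing its value.

The optimal success rate problem is our main subject. For $\frac12<\nu<\nu_c$ we prove that the supremum of the success rates of the formulas for a nonconstant function $f$ is
\[
\tfrac12+2^{-\Theta(\pp(f))}.
\]
Here $\pp(f)$ is the least sum of the degree and the logarithmic weight of a polynomial that represents $f$ by its sign. The constants depend only on the library and on $\nu$, and formula size is unrestricted. The upper bound comes from a structure theorem: below $\nu_c$, the expected output of every formula is uniformly within $\delta$ of a polynomial of degree $O(\log(1/\delta))$ and weight $\delta^{-O(1)}$. We also prove the upper bound for two-input gates, for all $\nu<(1+\sqrt7)/4$.

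The critical rate problem concerns $\nu=\nu_c$. There, parity has advantage $2^{-o(n)}$. So the exponential law holds exactly below $\nu_c$, much as in the sharpness theorem of percolation~\cite{AB}. If the library has a majority gate of maximal arity, the critical advantage of parity is $n^{-\Theta(1)}$.

The probabilistic input problem, suggested by the closing remarks of~\cite{RSMS}, asks for the output probability of a formula with uniformly random inputs. Below $\nu_c$ we give a deterministic, fully polynomial, additive approximation scheme. Above $\nu_c$ the problem is at least as hard as additive approximate counting for ideal formulas.

Several tools are borrowed. Mixtures of formulas, and the link between amplification and reliable computation, come from Shutty, Wootters and Hayden~\cite{SWH}. Potential functions for noisy gates were introduced by Unger~\cite{Un}. The passage from a finite-size condition to a convergent expansion is in the spirit of Dobrushin and Shlosman~\cite{DS}.

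Section~\ref{sec:over} fixes the setting. Sections~\ref{sec:gain} to~\ref{sec:prob} treat the four problems, and Section~\ref{sec:out} lists what remains open.

\section{An overview of unreliable formulas}\label{sec:over}

We write $1$ for true and $-1$ for false, and identify a Boolean function with the multi-affine polynomial that extends it. For odd $j$, the majority function of $j$ inputs is $\M_j$. Thus $\M_3(x,y,z)=(x+y+z-xyz)/2$.

A \emph{library} $B$ is a finite set of Boolean functions that is closed under negating an input or the output. Its largest arity is $k\ge2$. It is a \emph{majority library} if it contains $\M_j$ for some odd $j\ge3$. In that case, fixing inputs to constants gives $\M_3$ as a single gate. A negated input can be absorbed by the gate or leaf that feeds it. Hence the definition covers every finite set of unreliable $\UCL$ connectives, taken with their negated-output versions.

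A \emph{formula} is a finite tree with gates from $B$ at the inner nodes and literals or constants $\pm1$ at the leaves. The root has depth $0$, and the \emph{height} is the largest depth. Leaves are error-free. Every gate inverts its output with probability $1-\nu$, independently of the others. We assume $\frac12<\nu<1$ and use the parameter
\[
\theta=2\nu-1\in(0,1).
\]
The polynomial $P_\psi$ of a formula $\psi$ is its label if $\psi$ is a leaf, and
\[
P_{g(\psi_1,\dots,\psi_m)}=\theta\, g(P_{\psi_1},\dots,P_{\psi_m}).
\]
It maps $[-1,1]^n$ to $[-1,1]$. On $\{\pm1\}^n$ it is the expected output of $\psi$. The \emph{advantage} of a Boolean function $f$ is
\[
\gamma_\theta(f)=\sup_\psi\ \min_{x\in\{\pm1\}^n} f(x)P_\psi(x).
\]
If $\varphi$ is an ideal formula for $f$, then $(1+\gamma_\theta(f))/2$ is the supremum of the rates $\mu$ for which some $\UCL$ formula $\psi\equiv\varphi$ holds under all valuations.

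The \emph{weight} $\|p\|_1$ of a multi-affine polynomial is the sum of the absolute values of its coefficients. We put
\[
\pp(f)=\min\{\deg p+\log_2\|p\|_1 : f(x)p(x)\ge1\text{ for all }x\in\{\pm1\}^n\}.
\]
This is the polynomial form of PP, or weakly unbounded-error, query complexity; compare~\cite{BVW}. Parity $\pi_n=x_1\cdots x_n$ has $\pp(\pi_n)=n$, because it is orthogonal to every polynomial of lower degree.

A \emph{pattern} is a formula whose leaves are distinct variables. Its polynomial $F$ is multi-affine, and we use the same letter for the pattern. The top $D$ levels of any formula give a pattern, in which the nodes of depth $D$ have become leaves.

A \emph{mean polynomial} is a finite convex combination of polynomials of formulas in one variable $t$. For instance, $a+bt$ is one if $|a|+|b|\le1$. If $Q_1,\dots,Q_m$ are mean polynomials and $g\in B$, then so is $\theta g(Q_1,\dots,Q_m)$. To see this, choose the subformulas independently and use that $g$ is multi-affine.

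The letters $c$ and $C$ denote positive constants that depend only on $B$ and $\theta$. They may change from line to line.

\section{Signal gain problem}\label{sec:gain}

The \emph{gain at depth $D$} is
\[
\Lambda_D(\theta)=\max_{F,\,y}\ \sum_{\ell\text{ of depth }D}|\partial_\ell F(y)|.
\]
Here $F$ ranges over the patterns of height at most $D$, $y$ over the assignments of values in $[-1,1]$ to the leaves, and $\ell$ over the leaves. The chain rule gives $\Lambda_{D+D'}\le\Lambda_D\Lambda_{D'}$, and $\Lambda_1\le k\theta$. So we may define
\[
\lambda(\theta)=\lim_D\Lambda_D(\theta)^{1/D}=\inf_{D\ge1}\Lambda_D(\theta)^{1/D},
\qquad
\theta_c=\sup\{\theta\in(0,1):\lambda(\theta)<1\},
\]
and $\nu_c=(1+\theta_c)/2$. The problem is to relate this rate to reliable computation.

Take a pattern that attains $\Lambda_{D+1}(\theta)$ and turn its gates of depth $D$ into leaves. We obtain a pattern $F$ of height at most $D$, a point $y$ and a set $U$ of leaves of depth $D$ such that
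\begin{equation}\label{eq:cut}
|y_u|\le\theta\quad(u\in U),\qquad \sum_{u\in U}|\partial_uF(y)|\ge\Lambda_{D+1}(\theta)/k .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $B$ be any library, let $0<\theta_0<\theta<1$, and put $\kappa=\frac{\theta(1+\theta_0)}{\theta_0(1+\theta)}>1$. For every $D\ge1$ there is a one-variable formula whose polynomial $P$, at parameter $\theta$, satisfies
\[
\Lambda_D(\theta)\ \ge\ P'(0)\ \ge\ (1-\theta_0)\,\kappa^D\Lambda_{D+1}(\theta_0)/k .
\]
\end{lemma}

\begin{proof}
Take $F,y,U$ as in~\eqref{eq:cut} for the parameter $\theta_0$. Let $y_v$ be the resulting value at each node $v$. We build a random formula by making the following choices independently.
\begin{itemize}
\item A leaf $u\in U$ becomes the literal $\pm t$ with probability $1-\theta_0$, with the sign of $\partial_uF(y)$. Otherwise it becomes a random constant of mean $y_u/\theta_0$.
\item Any other leaf $v$ becomes a random constant of mean $y_v$.
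\item A gate $v$ with $y_v=\theta_0z$ is kept with probability $q_v=(1+\theta_0|z|)/(1+\theta|z|)$. Otherwise it is replaced, with its subtree, by the constant $-\sgn z$.
\end{itemize}
We have $q_v\theta z-(1-q_v)\sgn z=\theta_0z$. By induction, the mean polynomial of each node $v$ at parameter $\theta$ takes the value $y_v$ at $t=0$.

Now differentiate at $t=0$. Each leaf in $U$ has derivative $\pm(1-\theta_0)$. Each of the $D$ gates above it contributes its original factor to the chain rule, multiplied by $q_v\theta/\theta_0\ge\kappa$. By the choice of signs, all terms are nonnegative. So the mean of $P'(0)$ is at least the stated lower bound, and some outcome attains it. Literals occur only at depth $D$, which gives the upper bound.
\end{proof}

\begin{corollary}\label{cor:gain}
For any library, $\lambda(\theta)\ge\kappa\lambda(\theta_0)$ in the notation of Lemma~\ref{lem:transfer}, and $\lambda(\theta)<1$ if and only if $\theta<\theta_c$. For a majority library, $1/k\le\theta_c\le2/3$.
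\end{corollary}

\begin{proof}
The first claim follows by taking $D$-th roots. So the set $\{\lambda<1\}$ is an initial interval. It is open, because each $\Lambda_D$ is continuous in $\theta$. Finally, $\lambda(\theta)\le k\theta$, and the complete tree of $\M_3$ gates with inputs $0$ gives $\Lambda_D\ge(3\theta/2)^D$.
\end{proof}

\paragraph{Soundness of the gain criterion}\ \\
We show that $\theta>\theta_c$ suffices for bounded-error computation. Let $\cF$ be the class of functions on cubes $[-1,1]^n$ that are uniform limits of polynomials $P_\psi$. It is closed under composition, negation and uniform limits. If $H\in\cF$ and $fH\ge a$ on $\{\pm1\}^n$, then $\gamma_\theta(f)\ge a$.

\begin{lemma}\label{lem:blocks}
For a majority library and any $\theta\in(0,1)$, the class $\cF$ contains:
\begin{enumerate}
\item the constant $0$ and the sums $(\theta/2)^j(x_1+\dots+x_{2^j})$;
\item the product $\alpha xy$, where $\alpha=\theta^3/2$;
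\item the maps $t\mapsto at$ for $|a|\le c_0$, where $c_0\in(0,\frac12)$ is a constant;
\item a positive multiple of every real polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Iterating $\theta\M_3(x,1,-1)=\theta x$ gives $0$ in the limit. Next, $\theta\M_3(x,y,0)=(\theta/2)(x+y)$. Compose this along a binary tree.

(2) Combine (1) with the identity
\[
\M_3(x,-y,1)+\M_3(-x,y,1)+\M_3(x,y,-1)+\M_3(-x,-y,-1)=2xy .
\]

(3) Let $S$ be the closed set of the $a$ for which $t\mapsto at$ is in $\cF$. Choose $j$ with $2^{-j}\le\theta/2$ and put $c_0=\theta^{j+1}/2$. By (1), $S$ contains the grid of mesh $(\theta/2)^j\le c_0$ in $[-\theta^j,\theta^j]$, and it is closed under $(a',a'')\mapsto(\theta/2)(a'+a'')$. Every $a\in[-c_0,c_0]$ has this form with $a'$ in the grid and $|a''|\le c_0$. Hence the largest distance from a point of $[-c_0,c_0]$ to $S$ is at most $\theta/2$ times itself. So it is $0$.

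(4) Let $d$ be the degree. By (2), padding with factors $1$, we obtain $\alpha^d$ times each monomial. By (3) we multiply these by a common small multiple of their coefficients, and by (1) we add them.
\end{proof}

\begin{theorem}\label{thm:super}
Let $B$ be a majority library and $\theta>\theta_c$. There is a rational $s>0$ with the following property. Given an ideal NAND formula of height $d$ for $f$, replacing its gates and leaves by fixed formulas yields a formula $\psi$ of size at most $C^{d+1}$ with $|P_\psi-sf|\le s/10$ on $\{\pm1\}^n$. In particular, $\inf_f\gamma_\theta(f)>0$.
\end{theorem}

\begin{proof}
Choose $\theta_0\in(\theta_c,\theta)$. Then $\Lambda_D(\theta_0)\ge1$ for all $D$, so Lemma~\ref{lem:transfer} gives a formula with $K:=\theta P'(0)>1$. The odd polynomial $A(t)=(\theta/2)(P(t)-P(-t))$ is in $\cF$. For some $C_1$ it satisfies $|A(t)-Kt|\le C_1|t|^3$ on $[-1,1]$.

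Given $R>0$, choose $m$ with $R/K^m\le c_0$ and let $A_R(t)=A^{\circ m}(Rt/K^m)$, where $A^{\circ m}$ is the $m$-th iterate. Then $A_R\in\cF$. The numbers $z_i=K^{m-i}A^{\circ i}(Rt/K^m)$ satisfy
\[
z_0=Rt,\qquad z_m=A_R(t),\qquad |z_{i+1}-z_i|\le C_1K^{-2(m-i)}|z_i|^3 .
\]
Put $C_2=8C_1/(K^2-1)$. If $C_2z_0^2\le1$, induction gives $|z_i-z_0|\le C_2|z_0|^3\le|z_0|$ for all $i\le m$. Thus
\begin{equation}\label{eq:amp}
|A_R(t)-Rt|\le C_2|Rt|^3\qquad\text{whenever }C_2(Rt)^2\le1,
\end{equation}
and $C_2$ does not depend on $R$.

Let $Q(u,v)=\NAND\bigl((3u-u^3)/2,(3v-v^3)/2\bigr)$. At the four Boolean points, $Q$ agrees with $\NAND$ and has zero gradient. So there is $\xi\in(0,\frac1{10})$ such that $|Q(u,v)-\NAND(a,b)|\le\xi/2$ whenever $a,b\in\{\pm1\}$ and $|u-a|,|v-b|\le\xi$.

Choose a positive rational $s\le c_0$ with $8C_2s^2\le\xi/4$. By Lemma~\ref{lem:blocks}, the function $sQ(x/s,y/s)/R$ is in $\cF$ for some $R>0$. Compose it with $A_R$, and approximate the result within $\xi s/4$ by a formula. By~\eqref{eq:amp}, this formula maps inputs within $\xi s$ of $sa$ and $sb$ to an output within $\xi s$ of $s\NAND(a,b)$. Use it for the gates. For the leaves, use a formula that approximates $t\mapsto st$ within $\xi s$. The claim follows by induction on $d$.
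\end{proof}

\section{Optimal success rate problem}\label{sec:opt}

We now determine $\gamma_\theta(f)$ for $\theta<\theta_c$. Together with Theorem~\ref{thm:super}, the result shows that $\nu_c$ is the threshold for bounded-error computation over a majority library.

\paragraph{Structure of formulas below the threshold}\ \\
A \emph{subcube} $Z\subseteq\{\pm1\}^n$ is obtained by fixing some variables. Let $|Z|$ be their number, and let $1_Z$ be the indicator function of $Z$. For $r>1$ and $h:\{\pm1\}^n\to\mathbb R$, define
\[
\|h\|_r=\min\Bigl\{\max_x\sum_{Z\ni x}|c_Z|\,r^{|Z|}\ :\ h=\sum_Zc_Z1_Z\Bigr\}.
\]
This is a norm, and $\|1\|_r=1$. Multiplying two representations gives $\|hh'\|_r\le\|h\|_r\|h'\|_r$. If the functions $a_j$ depend only on a set $J$ of variables, then expanding them over the subcubes that fix $J$ gives
\begin{equation}\label{eq:local}
\Bigl\|\sum_ja_jh_j\Bigr\|_r\le r^{|J|}\max_x\sum_j|a_j(x)|\,\|h_j\|_r .
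\end{equation}
The maximum stands outside the sum. This is what lets us use a bound on the gain, even though the influential leaves may vary with the input.

\begin{theorem}\label{thm:struct}
Let $B$ be any library and $\theta<\theta_c$. There is $r>1$ such that $\|P_\psi\|_r\le3$ for every formula $\psi$, in any number of variables.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:gain}, $\Lambda_D\to0$. Choose $D\ge1$ with $\Lambda_D\le1/8$, and put $N=k^D$ and $\eta=2^{-N-3}$. Then choose $L\ge1$ with $\Lambda_L\le\eta/4$. Finally, choose a rational $r>1$ with $r^{k^{D+L}}\le2$.

Let $T_j\psi$ be the function obtained by evaluating $\psi$ with the value $0$ at every node of depth $j$. It takes values in $[-1,1]$ and depends on at most $k^j$ variables. We prove by induction on the height that
\[
E_\psi:=P_\psi-T_L\psi\quad\text{satisfies}\quad\|E_\psi\|_r\le\eta .
\]
For a leaf, $E_\psi=0$. Otherwise, let $F$ be the pattern of the top $D$ levels of $\psi$. Let $\psi_1,\dots,\psi_m$, with $0\le m\le N$, be the subformulas at depth $D$. Let $y(x)$ assign $T_L\psi_i(x)$ to the $i$-th of these nodes, and their actual values to the leaves of smaller depth. Then $F(y(x))=T_{D+L}\psi(x)$. As $F$ is multi-affine,
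\[
E_\psi=(T_{D+L}\psi-T_L\psi)+\sum_{i=1}^m\partial_iF(y)\,E_{\psi_i}
+\sum_{\substack{S\subseteq\{1,\dots,m\}\\|S|\ge2}}\partial_SF(y)\prod_{i\in S}E_{\psi_i}.
\]
The first term and all the derivatives depend only on the variables that occur at depth less than $D+L$. There are at most $k^{D+L}$ of these. Moreover, for every $x$:
\begin{itemize}
\item $|T_{D+L}\psi-T_L\psi|\le\Lambda_L$. Indeed, these are values of the pattern of the top $L$ levels at two points that differ only at depth $L$, by at most $1$ in each coordinate.
\item $\sum_i|\partial_iF(y)|\le\Lambda_D$, by definition.
\item $|\partial_SF(y)|\le1$, since this derivative is a signed average of values of $F$ on its cube.
\end{itemize}
By~\eqref{eq:local} and the induction hypothesis,
\[
\|E_\psi\|_r\le2\bigl(\Lambda_L+\Lambda_D\eta+2^N\eta^2\bigr)\le2\Bigl(\frac\eta4+\frac\eta8+\frac\eta8\Bigr)=\eta .
\]
This completes the induction. By~\eqref{eq:local} again, $\|T_L\psi\|_r\le2$. Hence $\|P_\psi\|_r\le3$.
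\end{proof}

\begin{corollary}\label{cor:poly}
Under the same assumptions, for every formula $\psi$ and every integer $d\ge0$ there is a multi-affine polynomial $p$ such that
\[
\deg p\le d,\qquad \|p\|_1\le3\cdot2^d,\qquad |P_\psi-p|\le3r^{-d}\ \text{ on }\{\pm1\}^n .
\]
\end{corollary}

\begin{proof}
Take an optimal representation $P_\psi=\sum c_Z1_Z$ and let $p=\sum_{|Z|\le d}c_Z1_Z$. The bounds on the degree and the error are immediate. Averaging $\sum_{Z\ni x}|c_Z|\le3$ over $x$ gives $\sum_Z|c_Z|2^{-|Z|}\le3$. Each $1_Z$ has weight $1$, so $\|p\|_1\le3\cdot2^d$.
\end{proof}

\paragraph{The optimal rate}

\begin{theorem}\label{thm:main}
Let $B$ be a majority library and $\theta<\theta_c$. For every nonconstant Boolean function $f$,
\[
2^{-C\pp(f)}\ \le\ \gamma_\theta(f)\ \le\ 24\cdot2^{-c\pp(f)} .
\]
The upper bound holds for any library with $\theta<\theta_c$.
\end{theorem}

\begin{proof}
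(a) Upper bound. Suppose that $fP_\psi\ge\delta>0$ on $\{\pm1\}^n$. Take $p$ from Corollary~\ref{cor:poly} with $d=\lceil\log_r(6/\delta)\rceil$. Then $fp\ge\delta/2$. The polynomial $2p/\delta$ shows that
\[
\pp(f)\le2d+\log_2(6/\delta)\le2+\Bigl(1+\frac2{\log_2r}\Bigr)\log_2(6/\delta).
\]
This gives the bound, with $1/c=1+2/\log_2r$.

(b) Lower bound. Let $fp\ge1$, where $p$ has degree $d\ge1$ and weight $W\ge1$. Fixing irrelevant variables increases neither quantity, so we may assume that $f$ depends on all its $n$ variables. Flipping any given variable then changes $p$ by at least $2$ at some point. So the monomials containing that variable have total weight at least $1$. Summing over the variables gives $n\le dW$.

We sample monomials as in~\cite{BS}. Let $N=2^j$ satisfy $8nW^2\le N<16nW^2$. Draw $N$ monomials of $p$ independently, with probabilities proportional to the absolute values of their coefficients, and keep their signs. Their average $q$ has mean $p/W$. By Hoeffding's inequality, $f(x)q(x)<1/(2W)$ has probability at most $e^{-N/(8W^2)}\le e^{-n}$ for each $x$. Hence some sample has $fq\ge1/(2W)$ at all $2^n$ points.

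By Lemma~\ref{lem:blocks}(1) and (2), the function $\theta^j\alpha^dq$ is in $\cF$. Since $2^j<16dW^3$,
\[
\gamma_\theta(f)\ge\frac{\alpha^d}{2W}\,(16dW^3)^{-\log_2(1/\theta)}\ge2^{-C(d+\log_2W)} .\qedhere
\]
\end{proof}

\paragraph{Two-input gates}\ \\
For a library without a majority gate, we have not shown that $\nu_c$ is the threshold for bounded-error computation. For two-input gates, we check directly that the upper bound reaches the threshold of~\cite{EP,Un}. For a function $W$ on $[-1,1]$, define the \emph{slack} of a gate $g$ at a point $x$ by
\[
\sigma_W(g,x)=W(\theta g(x))-\theta\sum_i|\partial_ig(x)|\,W(x_i).
\]
If all slacks are nonnegative, then induction on the height gives
\begin{equation}\label{eq:pot}
\sum_\ell|\partial_\ell F(y)|\,W(y_\ell)\le W(F(y))\qquad\text{for every pattern }F .
\end{equation}

\begin{theorem}\label{thm:two}
For the library of all gates with at most two inputs, the conclusions of Theorem~\ref{thm:struct} and Corollary~\ref{cor:poly}, and the upper bound of Theorem~\ref{thm:main}, hold whenever $\nu<(1+\sqrt7)/4$.
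\end{theorem}

\begin{proof}
Put $\theta=(\sqrt7-1)/2$. By Corollary~\ref{cor:gain}, it suffices to show that $\lambda(\theta)\le1$. Let $a=(\sqrt7-2)/3$, so that $\theta(1+a)=1$ and $3a^2+4a=1$. Let $W$ be the even, piecewise linear function with nodes $\pm a,\pm2a,\pm1$ and values
\[
W(a)=1,\qquad W(2a)=\theta,\qquad W(1)=\tfrac15 .
\]
Its slopes on $[0,1]$ are $0$, $-\theta$ and $-1.09\ldots$, so it is concave. We show that all slacks are nonnegative. Then~\eqref{eq:pot} gives $\Lambda_D\le5$, as required.

It suffices to check the nodes. Indeed, write $(x_i,W(x_i))=\E(z_i,W(z_i))$ with independent random nodes $z_i$. Then $g(x)=\E g(z)$ and $\partial_ig(x)W(x_i)=\E[\partial_ig(z)W(z_i)]$. By Jensen's inequality, $\sigma_W(g,x)\ge\E\sigma_W(g,z)$.

Up to negations, a gate is a constant, a projection, the conjunction or the product $xy$. The first two cases are immediate. The conjunction has slack
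\[
W\Bigl(\theta\,\frac{(1+x)(1+y)-2}2\Bigr)-\frac\theta2\bigl((1+y)W(x)+(1+x)W(y)\bigr).
\]
This is symmetric in $x$ and $y$. Its values at the nodes, rounded down, are
\[
\begin{array}{r|cccccc}
 & -1 & -2a & -a & a & 2a & 1\\ \hline
-1 & .39\\
-2a & .34 & .15\\
-a & .32 & .09 & .02\\
a & .29 & .05 & 0 & 0\\
2a & .27 & .08 & .02 & 0 & .03\\
1 & .22 & .16 & .11 & .07 & .09 & .06
\end{array}
\]
The three zeros are exact. At $(a,-a)$ the output is $-2a$ and both terms equal $\theta$. At $(a,a)$ the output is $-a$, at $(2a,a)$ it is $-a/2$, and in these two cases both terms equal $1$.

For the product we may assume $x,y>0$. If $x,y\le2a$, then $\theta xy<a$, and the slack is at least $1-4a\theta>0$. At $(x,1)$ the output is the same as for the conjunction, and the subtracted term is no larger.
\end{proof}

\paragraph{Application scenario}\ \\
Suppose that the parity of $n$ bits is wanted from two-input gates with $\nu=0.91$, just below the threshold $0.9114\ldots$. One might run a formula many times and let a perfect device take the majority of the answers. By Theorem~\ref{thm:two}, this needs $2^{\Omega(n)}$ runs, however large the formula is.

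\section{Critical rate problem}\label{sec:crit}

We turn to the advantage at $\theta=\theta_c$. We first show that the exponential law fails there for every majority library. The idea is that exponential decay would force all formulas to be uniformly smooth. Smoothness and critical gain would let a signal survive at every depth. But the largest surviving signal cannot be enlarged, and this creates a corner. The function $w$ in the proof is an analogue of Barabanov's extremal norm~\cite{Ba}.

\begin{theorem}\label{thm:critgen}
For every majority library, $\gamma_{\theta_c}(\pi_n)=2^{-o(n)}$.
\end{theorem}

\begin{proof}
Let $\theta=\theta_c$. By Corollary~\ref{cor:gain}, $\Lambda_D\ge1$ for all $D$. Let $a_n$ be the supremum of the $a$ such that some member of $\cF$ equals $a\pi_n$ on $\{\pm1\}^n$. Then $a_n\le\gamma_\theta(\pi_n)\le1$, $a_1=1$ and $a_{m+n}\ge\alpha a_ma_n$. By Fekete's lemma, $a_n=2^{-(\rho+o(1))n}$ for some finite $\rho\ge0$. Assume, for a contradiction, that $\rho>0$.

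(a) \emph{All patterns are uniformly smooth.} Let $P$ be the polynomial of a one-variable formula, and put $\Delta_hP=P(h)+P(-h)-2P(0)$. Let $\pi,\pi'$ be parities of two disjoint sets of $n$ variables. If $0<h<\theta c_0a_n$, then by Lemma~\ref{lem:blocks} the functions $X=h(\pi+\pi')/2$ and $Y=h(\pi-\pi')/2$ agree with members of $\cF$ at the Boolean points. At these points,
\[
P(X)+P(-X)-P(Y)-P(-Y)=\pi\pi'\,\Delta_hP .
\]
Hence $(\theta/2)^2|\Delta_hP|\le a_{2n}$. For small $h$, take the largest admissible $n$. Then $h\ge\theta c_0a_{n+1}$, and $\rho>0$ gives $a_{2n}\le h^{3/2}$. So $|\Delta_hP|\le Ch^{3/2}$ for all $P$ and all $h\in(0,1]$. The same bound holds for mean polynomials.

Put $b=(1-\theta)/2$. Let $F$ be a pattern, and let $v$ be a vector with $\|v\|_\infty\le1$ that vanishes wherever $|y_\ell|>1-b$. Then $t\mapsto F(y+btv)$ is a mean polynomial. Therefore
\[
|F(y+hv)+F(y-hv)-2F(y)|\le Ch^{3/2}\qquad(0<h\le b).
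\]
Now suppose that $v$ vanishes wherever $|y_\ell|>\theta$. Apply the last bound at the point $y+(h/2)v$, with step $h/2$. It shows that the quotient $(F(y+hv)-F(y))/h$ changes by at most $Ch^{1/2}$ when $h$ is halved. Summing over successive halvings, we obtain
\begin{equation}\label{eq:smooth}
|F(y+v)-F(y)-\nabla F(y)\cdot v|\le C\|v\|_\infty^{3/2}
\end{equation}
for all $v$ with $\|v\|_\infty\le b$ that vanish wherever $|y_\ell|>\theta$. Taking $\|v\|_\infty=b$ gives
\begin{equation}\label{eq:grad}
\sum_{\ell:\,|y_\ell|\le\theta}|\partial_\ell F(y)|\le C .
\end{equation}

(b) \emph{An invariant metric.} For $z\in[-1,1]$, let $w(z)$ be the supremum of $Q'(0)$ over the mean polynomials with $Q(0)=z$. Then $w$ is concave, $w(z)\ge1-|z|$, and $w\le C$ by~\eqref{eq:grad}. Feeding nearly optimal polynomials $Q_i(\pm t)$ into a gate shows that $\sigma_w\ge0$. So~\eqref{eq:pot} holds for $w$. Define $\phi(z)=\int_0^zdu/w(u)$. This function is continuously differentiable on $(-1,1)$, and $\phi'\ge1/C$.

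For $D\ge1$, let $m_D$ be the maximum of $\phi(F(y'))-\phi(F(y))$. Here $F$ is a pattern of height between $1$ and $D$, and $y,y'$ agree on the leaves of depth less than $D$. Cutting off the last level shows that $m_{D+1}\le m_D$. Moreover, $m:=\lim m_D$ is positive. To see this, take $F,y,U$ from~\eqref{eq:cut}, and move each leaf in $U$ by $h$ in the direction that increases $F$. By~\eqref{eq:smooth}, the output grows by at least $h/k-Ch^{3/2}$. This is positive for a small $h$ that does not depend on $D$.

(c) \emph{The corner.} Take a pattern and two points that attain $m_{2D}$. Let $F$ be the pattern of its top $D$ levels. Let $p,q$ be the two induced assignments to the leaves of $F$, so that $\phi(F(q))-\phi(F(p))=m_{2D}$. A coordinate with $p_\ell\ne q_\ell$ is the output of a gate at depth $D$. Hence $|p_\ell|,|q_\ell|\le\theta$ and $|\phi(q_\ell)-\phi(p_\ell)|\le m_D$. For these coordinates put
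\[
y_\ell(t)=\phi^{-1}\bigl(\phi(q_\ell)+t(\phi(q_\ell)-\phi(p_\ell))\bigr),
\]
and keep the others fixed. There is $\tau\in(0,1)$, independent of $D$, such that the moving coordinates stay in $[-1+b,1-b]$ for $-1\le t\le\tau$.

Let $u(t)=\phi(F(y(t)))-\phi(F(p))$. Then $u(-1)=0$ and $u(0)=m_{2D}$. We have $u\le m_D$ by the definition of $m_D$, and $|u'|\le m_D$ by~\eqref{eq:pot}. For $0<h\le\tau$ it follows that $u(-h)\le(1-h)m_D$, and so
\[
u(h)+u(-h)-2u(0)\le2(m_D-m_{2D})-hm_D .
\]
The right side tends to $-hm$ as $D\to\infty$.

On the other hand, $y(\pm h)=q\pm hv+o(h)$ in the maximum norm, for a vector $v$ supported on the moving coordinates. The size of $v$ and the error are bounded uniformly in $D$. By~\eqref{eq:smooth} and~\eqref{eq:grad}, $F(y(\pm h))=F(q)\pm h\nabla F(q)\cdot v+o(h)$, again uniformly. As $\phi'$ is uniformly continuous on $[-\theta,\theta]$, the left side is $o(h)$, uniformly in $D$. For small fixed $h$ and large $D$, this contradicts $m>0$.
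\end{proof}

\paragraph{Power laws}\ \\
From now on in this section, $k\ge3$ is odd and $\M_k\in B$. Let $I_j=\E|X_1+\dots+X_j|$, where the $X_i$ are independent uniform signs. This sequence is nondecreasing, and
\[
I_{k+1}=I_k=k\,2^{1-k}\binom{k-1}{(k-1)/2},\qquad I_{k-1}=\Bigl(1-\frac1k\Bigr)I_k .
\]
We take $\theta=1/I_k$, the threshold value of~\cite{HW,ES03}. Gates of smaller arity are padded with dummy inputs. The first step of the next proof is an infinitesimal form of the convexity argument in those papers.

\begin{lemma}\label{lem:holder}
For $\theta=1/I_k$, there are $s>0$ and a bounded function $W\ge1$ on $[-1,1]$ with the following property. For every $k$-input gate $g$ and every $x\in[-1,1]^k$, the numbers $a_i=\theta|\partial_ig(x)|$ satisfy
\[
\sum_ia_i\,(ka_i)^s\,W(x_i)\le W(\theta g(x)).
\]
\end{lemma}

\begin{proof}
Put $u(t)=1-|t|$, $v(t)=1-t^2$ and $e(x)=\max_{i\ne j}|x_ix_j|$. Call $g$ a \emph{signed majority} if $g(x)=\M_k(\pm x_1,\dots,\pm x_k)$.

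(a) \emph{We have $\sigma_u(g,x)\ge e(x)/k$.} For $z\in\{0,\pm1\}^k$ with $j$ zeros, let
\[
G(z)=\sum_{i:\,z_i=0}|\partial_ig(z)|,\qquad N(z)=|g(z)|+G(z).
\]
Fill the zeros with uniform signs $X_i$. For suitable choices of signs, $G(z)=\E[g\cdot\sum\pm X_i]$ and $N(z)=\E[g\cdot(\pm1+\sum\pm X_i)]$. Hence $G(z)\le I_j$ and $N(z)\le I_{j+1}$. So $\theta N(z)\le1$ always, and $\theta N(z)\le1-1/k$ if $z$ has two nonzero coordinates. As $k$ is odd, $\theta G(0)=1$ holds only for signed majorities.

Let $z_i=\sgn x_i$ with probability $|x_i|$, and $z_i=0$ otherwise, independently. Then $g(x)=\E g(z)$ and $u(x_i)\partial_ig(x)=\E[1_{z_i=0}\,\partial_ig(z)]$. Therefore
\begin{equation}\label{eq:tent}
\sigma_u(g,x)\ge\E[1-\theta N(z)]+\theta\bigl(\E|g(z)|-|\E g(z)|\bigr).
\end{equation}
The first term is at least $e(x)/k$, and the second is nonnegative.

(b) \emph{If $g$ is not a signed majority and $\sigma_u(g,x)=0$, then $\sigma_v(g,x)>0$.} By (a), after permuting and negating inputs, $x=(t,0,\dots,0)$ with $0\le t\le1$. Put $y=\theta|g(x)|<1$. Then
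\[
\sigma_v=\sigma_v-\sigma_u=y(1-y)-a_1t(1-t).
\]
If $t=1$, then $\sigma_u=0$ gives $y=1-\theta G(x)\ge1/k$, and we are done.

Let $t<1$, and put $y_0=\theta|g(0)|$ and $y_1=\theta|g(1,0,\dots,0)|$. Both terms in~\eqref{eq:tent} vanish. The first gives $\theta N(0)=1$. Since $\theta G(0)<1$, we get $0<y_0<1$, which settles the case $t=0$. For $0<t<1$, the second term shows that $g(0)$ and $g(1,0,\dots,0)$ do not have opposite signs. So $y=(1-t)y_0+ty_1$ and $a_1=|y_1-y_0|$. Expanding the product,
\[
y(1-y)\ge(1-t)^2y_0(1-y_0)+t(1-t)(y_0+y_1-2y_0y_1)>t(1-t)a_1 .
\]

(c) \emph{Choice of $W$ and $s$.} By (a), (b) and compactness, there are $K,\delta>0$ such that $K\sigma_u+\sigma_v\ge\delta$ for all $x$ and all gates other than signed majorities. The constant function $1$ has slack at least $-k$. Let
\[
W=1+K_1v+K_2u,\qquad K_1=(k+1)/\delta,\qquad K_2\ge KK_1 .
\]
Then $\sigma_W\ge1$ for these gates.

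A signed majority is an odd multi-affine polynomial whose linear coefficients are $\pm I_k/k$. Hence $\theta g(x)=\frac1k\sum\pm x_i+O(e(x))$ and $a_i=\frac1k+O(e(x))$. The function $1+K_1v$ is even, concave and Lipschitz, so its slack is at least $-Ce(x)$. By (a), a large $K_2$ gives $\sigma_W\ge e(x)$ for signed majorities.

Finally, $(ka_i)^s\le1+s|ka_i-1|$ for $0<s\le1$. The sum $\sum_ia_i|ka_i-1|W(x_i)$ is $O(e(x))$ for signed majorities, and it is bounded for the other gates. So, for small $s$, the slack absorbs the extra term in both cases.
\end{proof}

Let $\dep(f)$ be the least height of an ideal formula for $f$ with binary conjunctions and disjunctions over literals.

\begin{theorem}\label{thm:critodd}
Let $B$ have odd largest arity $k\ge3$ and contain $\M_k$. Then $\theta_c=1/I_k$, and every function $f$ that depends on $n\ge2$ variables satisfies
\[
2^{-C\dep(f)}\le\gamma_{\theta_c}(f)\le Cn^{-c}.
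\]
In particular, $\gamma_{\theta_c}(\pi_n)=n^{-\Theta(1)}$.
\end{theorem}

\begin{proof}
Let $\theta=1/I_k$.

(a) Upper bound. Write $d(\ell)$ for the depth of a leaf. By Lemma~\ref{lem:holder} and induction, every pattern satisfies $\sum_\ell|\partial_\ell F(y)|^{1+s}k^{sd(\ell)}\le\sup W$. By H\"older's inequality, for every set $U$ of leaves and every $y$,
\begin{equation}\label{eq:kraft}
\sum_{\ell\in U}|\partial_\ell F(y)|\le C\Bigl(\sum_{\ell\in U}k^{-d(\ell)}\Bigr)^{s/(1+s)} .
\end{equation}
Kraft's inequality gives $\sum_\ell k^{-d(\ell)}\le1$. Hence $\Lambda_D\le C$. The complete tree of $\M_k$ gates with inputs $0$ gives $\Lambda_D\ge1$. So $\lambda(\theta)=1$, and $\theta=\theta_c$ by Corollary~\ref{cor:gain}.

In any formula $\psi$, one of the $n$ relevant variables occupies a set $U$ of leaves with $\sum_Uk^{-d(\ell)}\le1/n$. By~\eqref{eq:kraft}, flipping this variable changes $P_\psi$ by at most $Cn^{-s/(1+s)}$. At some input the flip changes $f$, and the upper bound follows.

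(b) Lower bound. Put $j=(k-1)/2$ and $H(t)=\theta\M_k(t,\dots,t)$. Then $H$ is odd and $H'(t)=(1-t^2)^j$. The function $H(t)^{-2}-t^{-2}$ is continuous and positive on $(0,1]$, and it tends to $2j/3$ at $0$. So it lies between positive constants $c_1$ and $c_2$. Hence the numbers $b_N=H^{\circ N}(1)$ satisfy
\[
c_1N\le b_N^{-2}\le1+c_2N,\qquad b_{N+J}^{-2}\le b_N^{-2}+c_2J .
\]
Put $\eta=1/(2k)$. Say that $f$ is \emph{computed at level $N$} if some $\psi$ has $(1-\eta)b_N\le fP_\psi\le b_N$ at all Boolean points. Applying $H^{\circ N}$ shows that literals and constants are computed at every level.

Suppose that $f_1,f_2,f_3$ are computed at level $N$, with polynomials $P_1,P_2,P_3$, and let $f=\M_3(f_1,f_2,f_3)$. Feed $j$ copies of the first formula, $j$ of the second and one of the third into $\M_k$. The output is
\[
P=(jP_1+jP_2+P_3)/k+O(b_N^3).
\]
At a point where $f_1\ne f_2$, we have $f\cdot(jP_1+jP_2+P_3)\ge(1-(j+1)\eta)b_N$. Where $f_1=f_2$, the same quantity is at least $(2j(1-\eta)-1)b_N$. Both bounds are at least $2b_N/3$. So there is a constant $N_0\ge1$ such that $fP\ge b_N/(2k)$ whenever $N\ge N_0$.

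There is an integer constant $J_0$ with $b_{J_0N}\le b_N/(2k)$ for all $N\ge1$. Since $H$ is odd and increasing, for every integer $K\ge1$ we get
\[
b_{KN+J_0N}\le f\cdot H^{\circ KN}(P)\le b_{KN},
\qquad
\Bigl(\frac{b_{KN}}{b_{KN+J_0N}}\Bigr)^2\le1+\frac{c_2J_0}{c_1K}.
\]
For a large constant $K$, the function $f$ is thus computed at level $KN$. Conjunction and disjunction are majorities with one constant input. By induction, every $f$ with $\dep(f)\le d$ is computed at level $K^dN_0$. Therefore $\gamma_\theta(f)\ge(1-\eta)(1+c_2K^dN_0)^{-1/2}$, which gives the lower bound. The last claim follows from $\dep(\pi_n)=O(\log n)$.
\end{proof}

\paragraph{Application scenario}\ \\
Consider parity again, now with all three-input gates available, so that $\nu_c=\frac56$. The optimal success rate is
\[
\tfrac12+\Theta(1)\ \text{ for }\nu>\tfrac56,\qquad
\tfrac12+n^{-\Theta(1)}\ \text{ for }\nu=\tfrac56,\qquad
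\tfrac12+2^{-\Theta(n)}\ \text{ for }\nu<\tfrac56 .
\]
So polynomially many runs and one perfect vote suffice exactly when $\nu\ge\frac56$. This counts runs and not gates: the formulas that we construct at $\nu=\frac56$ have polynomial height and exponential size.

\section{Probabilistic input problem}\label{sec:prob}

Fix a library $B$ and a rational $\theta$. The \emph{probabilistic input problem} takes a formula $\psi$ in $n$ variables and a positive integer $m$, written in unary. It asks for the probability that $\psi$ outputs true on a uniformly random input, up to an additive error $1/m$. Since variables may be repeated, one cannot simply propagate probabilities up the tree.

A multiset $S\subseteq\{\pm1\}^n$ is \emph{$\beta$-biased} if every nonconstant multi-affine monomial has average at most $\beta$ in absolute value over $S$. Naor and Naor~\cite{NN} construct such a multiset deterministically, in time polynomial in $n/\beta$. For $\theta<\theta_c$, let $r$ be the rational constant from the proof of Theorem~\ref{thm:struct}. The algorithm is given in Figure~\ref{fig:alg}.

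\begin{figure}[ht]
\hrule\vspace*{3mm}
Inputs: a formula $\psi$ and a positive integer $m$.
\begin{enumerate}
\item Let $d$ be the least integer with $r^d\ge12m$, and let $\beta:=1/(6m2^d)$.
\item Construct a $\beta$-biased multiset $S$.
\item For each $x\in S$, compute $P_\psi(x)$ from the leaves to the root.
\item Return the average of $(1+P_\psi(x))/2$ over $S$.
\end{enumerate}
\hrule
\caption{Algorithm for the probabilistic input problem.}\label{fig:alg}
\end{figure}

\paragraph{Soundness and complexity}

\begin{theorem}
For any fixed library and rational $\theta<\theta_c$, the algorithm in Figure~\ref{fig:alg} solves the probabilistic input problem in deterministic polynomial time. For a majority library and rational $\theta>\theta_c$, approximating within $1/10$ the fraction of valuations that satisfy an ideal propositional formula reduces to this problem in deterministic polynomial time.
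\end{theorem}

\begin{proof}
Let $\theta<\theta_c$, and take $p$ from Corollary~\ref{cor:poly}. The averages of $p$ over $S$ and over $\{\pm1\}^n$ differ by at most $\beta\|p\|_1$. So those of $P_\psi$ differ by at most $3\cdot2^d\beta+6r^{-d}\le1/m$. We have $2^d\le Cm^C$, so $S$ is constructed in polynomial time. Each evaluation in Step~3 uses rationals whose bit length is linear in the size of $\psi$.

Let $\theta>\theta_c$. By Spira's balancing theorem~\cite{Sp}, an ideal formula over binary connectives can be converted in polynomial time into an equivalent NAND formula of logarithmic height. Let $f$ be its function. Theorem~\ref{thm:super} yields, in polynomial time, a formula $\psi$ with $|P_\psi/s-f|\le1/10$. Solving the problem for $\psi$ with $m=\lceil20/s\rceil$ gives $\E P_\psi/s$ within $1/10$. This gives $\E f$ within $1/5$, and hence the required fraction $(1+\E f)/2$ within $1/10$.
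\end{proof}

\section{Outlook}\label{sec:out}

For formulas over a majority library, the rate at which bounded-error computation ends is also the rate at which exponential decay begins. Below it, the optimal success rate of every function is governed by one classical complexity measure.

Three questions remain open. First, our constants degenerate as $\nu$ approaches $\nu_c$, and we have not determined how fast the true exponent for parity vanishes. Second, the two bounds of Theorem~\ref{thm:critodd} match only for functions of logarithmic depth, and for other majority libraries we have only Theorem~\ref{thm:critgen} at the critical rate. Third, the proof of Theorem~\ref{thm:struct} uses the independence of subformulas. We do not know whether circuits with fan-out have an equally sharp transition at their own threshold.

\end{document}
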